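# On Evolvability: Covariance Is Stronger than Correlation for Monotone Juntas over Product Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Diochnos and Turán observed that over product distributions the swapping algorithm for monotone conjunctions has local optima, which disappear when correlation is replaced by covariance as the fitness function. We show that for monotone functions of $k$ out of $n$ variables no choice of algorithm can close the gap between the two fitness functions. With covariance, a swapping algorithm using randomized hypotheses reaches nearly optimal fitness over every unknown product distribution, with resources polynomial in $n$, $2^k$ and $1/\varepsilon$. With correlation, for all large $k\le n/2$, every evolution algorithm needs $(n/k)^{\Omega(k^{1/3})}$ examples to reach any fixed error below $1/2$. In the model of approximate fitness queries, the exponent $k^{1/3}$ is optimal for $k=O(\log n)$. In that model the lower bound, at a suitable constant error, also extends to every rational linear fitness function other than covariance. The main step is the construction of monotone Boolean functions with exactly prescribed moments up to order $\Theta(k^{1/3})$.

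*Key words:* learning, evolution, fitness functions, monotone functions.

## 1 Introduction

In Valiant's model of evolvability [18] a hypothesis changes by random mutations, and selection sees only estimates of the fitness of the mutants. Valiant took fitness to be the *correlation* of hypothesis and target. He proved that monotone conjunctions evolve over the uniform distribution by adding, deleting and swapping variables.

Diochnos and Turán [4] examined this swapping algorithm over product distributions unknown to the algorithm. They found that correlation has local optima, and they removed these by using *covariance* instead. Diochnos [3] later treated correlation when all variables have the same bias. These results concern particular algorithms. They leave open whether covariance is a better fitness function, or merely one that suits those algorithms.

The general theory does not settle this. Feldman [5] showed that evolvability with correlation is equivalent to learning with correlational statistical queries. For a known distribution these are as strong as all statistical queries [11], and correlations determine covariances. For arbitrary distributions even conjunctions are not evolvable with correlation [7], but the hard distributions are not products. Real-valued hypotheses with a suitable non-linear loss give the full power of statistical queries [6], but covariance is linear in the hypothesis. The lower bounds for monotone formulas over the uniform distribution [8, 9] hold for all statistical queries, so they do not separate the two fitness functions.

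We separate them on *monotone $k$-juntas*, the monotone functions depending on at most $k$ variables. For $k=O(\log n)$ this is a standard example of an easily learned class [13, 15]. Our results are the following.

- With covariance, a swapping algorithm gets within $\varepsilon$ of optimal fitness using $\mathrm{poly}(n,2^k,1/\varepsilon)$ resources, from any start and over any product distribution (Theorem 4.2). Its hypotheses are randomized. Its error is small unless the target is almost constant.
- With correlation, for large $k\le n/2$, every evolution algorithm needs $(n/k)^{\Omega(k^{1/3})}$ examples to reach any fixed error below $1/2$ (Corollary 6.2). The hard targets have constant variance, and all biases are $1/2\pm O(k^{-2/3})$. So the class is not evolvable over product distributions for any unbounded $k$.
- For $k=O(\log n)$, a total of $n^{O(k^{1/3})}$ correlation queries of inverse polynomial accuracy suffice (Theorem 6.5).
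- In the query model, covariance is the *only* rational linear fitness function with which the class can be learned at polynomial cost, for unbounded $k=O(\log n)$ (Corollary 6.3).

The lower bounds come from monotone functions that we call *masked*: weighted by the label, their inputs have exactly the low-order moments of a product distribution. Two earlier constructions are related. Dachman-Soled, Feldman, Tan, Wan and Wimmer [2] found monotone functions close to functions with no low-degree part, and deduced lower bounds for agnostic learning. Closest to ours is the gate of Foroughmand-Araabi and Goliaei [9], a rarely satisfied monotone DNF whose rejected inputs are approximately independent up to any fixed order. We need an exact identity, since for $k=O(\log n)$ an error of $2^{-O(k)}$ is visible to a polynomial algorithm. We also obtain the best possible order for correlation, up to a constant factor.

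Section 2 gives the ideas and Section 3 the definitions. Section 4 analyzes the swapping algorithm. Section 5 constructs masked functions, and Section 6 applies them to correlation and the other linear fitness functions. Section 7 collects remarks and questions.

## 2 An Informal Description

Under a product distribution, an irrelevant variable has zero covariance with the target. If the target is monotone, every variable that matters has positive covariance. Our hypothesis is a truth table on $k$ variables which, with small probability, just outputs one of these variables. Swapping a relevant variable in is then rewarded at once, before the table makes any use of it.

With correlation, an irrelevant variable $x_i$ of bias $q$ gives $\mathbf E[c\,x_i]=q\,\mathbf E[c]$. A relevant variable of bias $1/2$ gives slightly more than $\mathbf E[c]/2$. If $\mathbf E[c]\ne0$ and the biases are unknown, these two cases can look the same. We arrange that they look the same on every set of up to $\Theta(k^{1/3})$ variables. The algorithm must then guess that many relevant variables at once.

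## 3 Preliminaries

Points of $\{0,1\}^n$ are identified with subsets of $[n]$, and $x^T=\prod_{i\in T}x_i$. The product distribution with biases $\Pr[x_i=1]=p_i$ is $\mathcal P_p$, and $\mathbf E_p$ is its expectation. Targets $c$ take values $\pm1$. As in [5, 7], a hypothesis may be a randomized Boolean function, and we identify it with its mean $h:\{0,1\}^n\to[-1,1]$.

**Definition 3.1** (Linear Fitness Function). A linear fitness function has the form $\mathbf E[h\cdot(c-\vartheta(\mathbf E[c]))]$, where $\vartheta:(-1,1)\to(-1,1)$. It is *rational* if $\vartheta$ is continuous and maps rationals to rationals.

Correlation has $\vartheta=0$, and covariance has $\vartheta(m)=m$. Other constants give unequal costs to the two kinds of error. With $m=\mathbf E[c]$,

$$\mathbf{Var}[c]-\mathbf{Cov}[h,c]=\mathbf E\big[|c-h|\,|c-m|\big]\ \ge\ \mathbf{Var}[c]\cdot\Pr[h\ne c].\tag{1}$$

So nearly optimal covariance means small error unless $c$ is almost constant. The exception is unavoidable, as covariance cannot tell the two constant targets apart.

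We use two kinds of access to fitness. In both, the algorithm may be adaptive, randomized and computationally unbounded, and it is not given $p$.

- A *query algorithm* asks for the fitness of $Q$ hypotheses and receives arbitrary answers within an accuracy $\tau$. Its *cost* is $Q/\tau^2$.
- A *sampling algorithm* names a hypothesis $h$ and is told the bit $h(x)c(x)$ for a fresh example $x$, a total of $N$ times.

An evolution algorithm which estimates each correlation on a fresh sample, as in [7], is a sampling algorithm. This is so whatever its mutations and its selection rule.

Let $\mathbf E_i$ denote averaging over $x_i$. For monotone $c$, put

$$\kappa_i=\mathbf{Cov}[2x_i-1,c]=\mathbf E|c-\mathbf E_ic|=\mathbf E(c-\mathbf E_ic)^2.\tag{2}$$

All three expressions equal $4p_i(1-p_i)$ times the probability that flipping $x_i$ changes $c$.

The following facts are standard [14]. Every $u$ is the orthogonal sum of the functions $u_T=\prod_{i\in T}(\mathrm{Id}-\mathbf E_i)\prod_{i\notin T}\mathbf E_i\,u$, and $u_T$ depends only on the variables in $T$. Write $u^{\le r}=\sum_{|T|\le r}u_T$ and $\|u\|^2=\mathbf E u^2$. Then

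$$\|u-\mathbf E[u\mid x_J]\|^2\le\sum_{i\notin J}\|u-\mathbf E_iu\|^2,\qquad \|u-u^{\le r}\|^2\le\frac1r\sum_i\|u-\mathbf E_iu\|^2.\tag{3}$$

Under the uniform distribution, let $y$ arise from $x$ by flipping each bit independently with probability $1/4$, and let $\varphi$ be a polynomial of degree at most $d$. Then

$$\|u^{\le r}\|^2\le2^r\,\mathbf E[u(x)u(y)],\qquad \mathbf E\varphi^4\le9^d\|\varphi\|^4.\tag{4}$$

The second inequality is Bonami's lemma.

## 4 Monotone Juntas Using Covariance

Fix $1\le k\le n$ and $0<\varepsilon<1$, and set

$$\eta=\frac\varepsilon8,\qquad\beta=\frac{\varepsilon^2}{512n^2},\qquad t=2^{-k}\beta.$$

A representation is a set $J$ of $k$ variables and a table $g:\{0,1\}^J\to\{\pm1\}$. With probability $1-\eta$ it outputs $g(x_J)$. Otherwise it outputs $2x_j-1$ for a random $j\in J$. Its fitness is therefore

$$\mathbf{Cov}[h,c]=(1-\eta)\,\mathbf{Cov}[g,c]+\frac\eta k\sum_{j\in J}\kappa_j.\tag{5}$$

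The neighborhood consists of the representation itself and two kinds of mutations.

- A *flip* changes one entry of $g$.
- A *swap* removes some $j\in J$, fixes it to $0$ or $1$ in the table, and inserts some $i\notin J$. The new table ignores $x_i$.

Selection is the usual one, with tolerance $t$. A neighbor is beneficial if its estimated gain is at least $t$, and otherwise neutral if its estimated gain is at least $-t$. A random beneficial neighbor is chosen if there is one, and a random neutral one if not.

### 4.1 Properties of the Mutations

**Lemma 4.1** (No Local Optima). *Let $c$ be monotone, and suppose that at most $k$ variables have $\kappa_i>\beta$. If $\mathbf{Cov}[h,c]<\mathbf{Var}[c]-\varepsilon/2$, then some mutation gains at least $2t$.*

*Proof.* Let $\alpha=\varepsilon/(16n)$, so that $\alpha>\beta$.

**Some $i\notin J$ has $\kappa_i\ge\alpha$.** Then some $j\in J$ has $\kappa_j\le\beta$. By (2),

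$$\mathbf{Cov}[g,c]-\mathbf{Cov}[\mathbf E_jg,c]=\mathbf E[g\,(c-\mathbf E_jc)]\le\kappa_j.$$

Now $\mathbf E_jg$ is a convex combination of the two restrictions of $g$, so one of them loses at most $\beta$. By (5), the corresponding swap of $j$ for $i$ gains at least $\eta\alpha/n-2\beta=2\beta\ge2t$.

**All $i\notin J$ have $\kappa_i<\alpha$.** Let $\bar c=\mathbf E[c\mid x_J]$, and let the table $g^*$ be its sign. By (2) and (3),

$$\mathbf E|c-g^*|=\mathbf E[1-|\bar c|]\le\mathbf E[1-\bar c^{\,2}]=\|c-\bar c\|^2\le\varepsilon/16.$$

Hence $\mathbf{Cov}[g^*,c]\ge\mathbf{Var}[c]-\varepsilon/8$. By (5), $\mathbf{Cov}[g,c]\le\mathbf{Cov}[h,c]+\eta<\mathbf{Var}[c]-3\varepsilon/8$. Covariance is additive over the entries of the table. So one of the at most $2^k$ flips leading from $g$ towards $g^*$ gains at least $(1-\eta)2^{-k}\varepsilon/4\ge2t$. □

### 4.2 Evolving Monotone Juntas under Product Distributions

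**Theorem 4.2.** *Let $\mathcal P_p$ be any product distribution. Let $c$ be a monotone $k$-junta, or more generally a monotone function with at most $k$ variables having $\kappa_i>\beta$. Suppose that all fitness estimates are accurate to within $t/4$. Then, from any initial representation, every hypothesis from generation $\lceil4/t\rceil$ on satisfies $\mathbf{Cov}[h,c]\ge\mathbf{Var}[c]-\varepsilon$.*

*Proof.* Estimated gains are within $t/2$ of true gains. While the fitness is below $\mathbf{Var}[c]-\varepsilon/2$, Lemma 4.1 provides a beneficial mutation, and every beneficial mutation truly gains at least $t/2$. Fitness lies in $[-1,1]$, so this level is reached within $\lceil4/t\rceil$ generations. A step from above the level loses at most $3t/2\le\varepsilon/2$, and a step from below it gains. □

Each generation examines at most $2^k+2kn+1$ hypotheses. By Hoeffding's inequality, $O(t^{-2}\log(1/t))$ examples per estimate give the required accuracy for the first $\lceil4/t\rceil$ generations with probability $1-\varepsilon$. All resources are thus polynomial in $n$, $2^k$ and $1/\varepsilon$.

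The theorem also covers some long targets. Let $c$ be a monotone DNF with $s$ terms, and let all $p_i\le1-\mu$. A variable occurring only in terms of length at least $\mu^{-1}\ln(4s/\beta)$ has $\kappa_i\le\beta$. For constant $s$ and $\mu$ we may therefore take $k=O(\log(n/\varepsilon))$.

## 5 Masked Monotone Functions

**Definition 5.1** (Mask). A function $f:\{0,1\}^k\to\{\pm1\}$ is *masked to order $d$* for $\theta$ under $\mathcal P_p$ if there is a product distribution $\mathcal P_q$ such that

$$\mathbf E_p[(f-\theta)\varphi]=(\mathbf E_p[f]-\theta)\,\mathbf E_q[\varphi]$$

for every polynomial $\varphi$ of degree at most $d$.

Covariance corresponds to $\theta=\mathbf E_p[f]$. In that case a monotone function masked to order 1 has all $\kappa_i=0$, so it is almost surely constant. For other values of $\theta$ the situation is very different.

**Theorem 5.2** (Existence of Masks). *Let $m\in(-1,1)$ be a dyadic rational, and let $\theta\in(-1,1)$ be a rational different from $m$. For every sufficiently large $k$ there is a monotone $f:\{0,1\}^k\to\{\pm1\}$ which, under the uniform distribution, has mean $m$ and is masked for $\theta$ to an order $d=\Theta(k^{1/3})$. All biases of $\mathcal P_q$ equal $(1+\delta)/2$, where $|\delta|=\Theta(k^{-2/3})$.*

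In this section expectations over $x$ are uniform, $k$ is large, and implied constants may depend on $m$ and $\theta$. We first obtain the moments approximately, using a variant of Talagrand's random DNF [17]. We then correct them fractionally and round. The rounding error is removed by gadgets set aside in advance, in the spirit of absorption arguments for designs [12].

### 5.1 The Target Moments

Let $\gamma=m-\theta$. For a small constant $a>0$ to be fixed shortly, put

$$w=\lfloor ak^{1/3}\rfloor,\qquad d=\lfloor w/100\rfloor,\qquad\rho=3w/k.$$

Let $\delta$ be $\pm2^{-v}$ times the denominator of $\gamma$. Choose the sign and the integer $v=O(\log k)$ so that $8\rho\le\gamma\delta<16\rho$. For $|x|=\ell$ define

$$L(x)=L_\ell=(1+\delta)^\ell(1-\delta)^{k-\ell},\qquad G(x)=G_\ell=\frac{1+\theta+\gamma L_\ell}2.$$

Here $L$ is the density of $\mathcal P_q$ with respect to the uniform distribution. It suffices to find a monotone $A:\{0,1\}^k\to\{0,1\}$ with

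$$\sum_xA(x)x^T=\sum_xG(x)x^T\qquad\text{for all }|T|\le d.\tag{6}$$

Indeed, $f=2A-1$ then satisfies $\mathbf E[(f-\theta)\varphi]=\gamma\,\mathbf E[L\varphi]$ up to degree $d$, and $\varphi=1$ gives $\mathbf Ef=m$.

For $|T|=j$, the right side of (6) equals

$$2^{k-j-1}\Big(1+m+\gamma\big((1+\delta)^j-1\big)\Big).$$

This is an integer. The number $m$ is dyadic, $2^{vj}\gamma((1+\delta)^j-1)$ is an integer by the choice of $\delta$, and $vd=o(k)$.

Let $\ell_0$ and $\ell_1$ be the smallest and largest integers within $\sqrt{kw}$ of $k/2$. We have $k\delta^2=o(1)$ and $|\delta|\sqrt{kw}\le48a^{3/2}/|\gamma|$. So for small $a$, the values $L_\ell$ with $\ell_0\le\ell\le\ell_1$ are as close to 1 as we wish. Fix $a$ so that on this range $L_\ell\ge2/3$ and $(1+m)/4\le G_\ell\le(3+m)/4$. Call the levels $\ell_0<\ell\le\ell_1$ *central*. On a central level,

$$G_\ell-G_{\ell-1}=\frac{\gamma\delta L_{\ell-1}}{1-\delta}\ge4\rho.\tag{7}$$

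### 5.2 An Approximate Solution with Slack

**Lemma 5.3.** *There are functions $A^-,A^+$ with values in $\{0,1\}$, and $F,S$ with values in $[0,1]$, such that*

1. *$A^+(x)\le A^-(y)$ whenever $x\subsetneq y$;*
2. *$A^-\le F-S\le F+S\le A^+$;*
3. *$\|(F-G)^{\le2d}\|\le e^{-w/8}$ and $\|(S-\rho)^{\le2d}\|\le e^{-w/8}$.*

*Proof.* Give each $w$-subset of $[k]$ an independent exponential label of mean 1. Let $H(x)$ be the least label of a $w$-subset of $x$, or $\infty$ if there is none. Then $H$ is non-increasing in $x$, and $H(x)$ is exponential with rate $\binom{|x|}w$. For $\ell_0\le\ell\le\ell_1$ put

$$\lambda_\ell=-\ln(1-G_\ell-\rho),\qquad s_\ell=\lambda_\ell\Big/\binom\ell w.$$

For $x$ on a central level $\ell$ we have $\Pr[H(x)\le s_\ell]=G_\ell+\rho$. The inequality $e^{-\lambda}-e^{-\lambda(1+z)}\le z$ for $\lambda,z\ge0$, together with (7), gives

$$\Pr[H(x)\le s_{\ell-1}]=1-e^{-\lambda_{\ell-1}\ell/(\ell-w)}\le G_{\ell-1}+\rho+\frac w{\ell-w}\le G_\ell-2\rho.$$

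In particular $s_{\ell-1}<s_\ell$. Extend the sequence by $s_{\ell_0}$ to the left and by $s_{\ell_1}$ to the right. Let $A^-(x)$ indicate that $H(x)\le s_{|x|-1}$, and let $A^+(x)$ indicate that $H(x)\le s_{|x|}$. Property 1 follows.

On a central level $\ell$, the probability $b_\ell$ that $A^+(x)\ne A^-(x)$ is at least $3\rho$. Put $S=\rho(A^+-A^-)/b_\ell$ on these levels and $S=0$ elsewhere, and put $F=A^+-S$. Property 2 follows. Writing a bar for the average over the labels, we have $\bar F=G$ and $\bar S=\rho$ on the central levels.

The other levels have total probability at most $e^{-w}$, by Hoeffding's inequality. Also $\mathbf EL^4=(1+6\delta^2+\delta^4)^k=O(1)$. By Cauchy–Schwarz, $\|\bar F-G\|$ and $\|\bar S-\rho\|$ are $O(e^{-w/4})$.

Now let $Y$ be $F$ or $S$, and fix two points $x,y$. Recompute $Y(x)$ ignoring the labels of subsets of $x\cap y$. The result is independent of $Y(y)$. It differs from $Y(x)$ only if an ignored label is at most $s_{\ell_1}$. So the covariance of $Y(x)$ and $Y(y)$ over the labels is at most $s_{\ell_1}\binom{|x\cap y|}w$.

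For the random pair in (4), the mean of $\binom{|x\cap y|}w$ is $\binom kw(3/8)^w$. As $\ell_1-w\ge k/2$, we have $s_{\ell_1}=O\big(2^w/\binom kw\big)$. Hence the average of $\|(Y-\bar Y)^{\le2d}\|^2$ over the labels is

$$O\big(4^d(3/4)^w\big)=O(e^{-0.27w}).$$

Fix labels for which the sum of these two squared norms is at most its average. Property 3 follows by the triangle inequality. □

### 5.3 Switches

A *switch of type $T$* is a set of points with signs $\sigma(x)=\pm1$ such that, for $|T'|\le d$, the sum $\sum_x\sigma(x)x^{T'}$ equals 1 if $T'=T$, equals 0 or 1 if $T'\supsetneq T$, and equals 0 otherwise. Let $D$ be the number of sets $T\subseteq[k]$ with $|T|\le d$, and let $M=2^{d^2}D$.

**Lemma 5.4.** *There are disjoint switches, $2M$ of each type $T$ with $|T|\le d$, whose union $W$ is an antichain. The set $Z$ of points comparable with some point of $W$, including $W$ itself, has measure at most $2^{-k/2+o(k)}$.*

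*Proof.* We use the signed cubes familiar from integral designs [10]. Take a base point $z$ of size $\lfloor k/2\rfloor$. Outside $T$, choose $(d+1)^2$ disjoint pairs of coordinates such that $z$ has one 0 and one 1 on each pair. Divide the pairs into groups $\Pi_0,\dots,\Pi_d$ of $d+1$ pairs each.

For $I\subseteq T$ and $K\subseteq\Pi_{|I|}$, obtain $z(I,K)$ from $z$ in two steps. Replace $z\cap T$ by $I$, and exchange the two bits of every pair in $K$. The switch consists of the points $z(I,K)$ with $K\ne\emptyset$, with signs $(-1)^{|T\setminus I|+|K|+1}$.

A set $T'$ of size at most $d$ misses some pair of $\Pi_{|I|}$. So the alternating sum of $z(I,K)^{T'}$ over all $K$, including $K=\emptyset$, vanishes. It follows that

$$\sum_x\sigma(x)x^{T'}=\sum_{I\subseteq T}(-1)^{|T\setminus I|}z(I,\emptyset)^{T'}.$$

The right side is $z^{T'\setminus T}$ if $T\subseteq T'$, and 0 otherwise, as required.

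All points of the switch have the same number of ones outside $T$. Two comparable points therefore have the same nonempty $K$. This determines $|I|$, so the two points coincide. Thus the switch is an antichain.

We need $2MD=2^{o(k)}$ switches. Choose their base points at random. With high probability every two satisfy $|z\setminus z'|\ge k/8$, since a given pair fails with probability $2^{-\Omega(k)}$. Each point differs from its base in at most $3d+2$ coordinates, so points of different switches are incomparable. Finally, $|W|=2^{o(k)}$, and each point of $W$ is comparable with at most $2^{k/2+O(d)}$ points. □

### 5.4 Proof of Theorem 5.2

A switch is *on* if the function equals 1 on its positive points and 0 on its negative points. It is *off* in the opposite case. Prescribe values on $Z$ as follows. Points strictly above a point of $W$ get 1, and points strictly below a point of $W$ get 0. Of each type, $M$ switches are on and $M$ are off. This is consistent because $W$ is an antichain.

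**Monotonicity.** Let $A$ be Boolean, with the prescribed values on $Z\setminus W$, any values on $W$, and $A^-\le A\le A^+$ outside $Z$. We claim that $A$ is monotone. Let $x\subsetneq y$ and $A(x)=1$. If $x\in Z$, then $x$ contains a point of $W$, so $A(y)=1$. If $x\notin Z$, then $y$ is not contained in a point of $W$. So either $y$ lies strictly above a point of $W$, or $y\notin Z$ and $A(y)\ge A^-(y)\ge A^+(x)=1$. This proves the claim.

**An exact fractional solution.** Let $F_1$ equal $F$ outside $Z$ and take the prescribed values on $Z$. Let $S_1$ equal $S$ outside $Z$ and vanish on $Z$. By Lemma 5.4, property 3 of Lemma 5.3 holds for $F_1$ and $S_1$ with the bound $2e^{-w/8}$.

Let $\varphi$ have degree at most $d$ and norm 1. Then $\varphi^2$ has degree at most $2d$, and norm at most $3^d$ by (4). Hence

$$\mathbf E[\varphi^2S_1]\ge\rho-2\cdot3^de^{-w/8}\ge\rho/2.$$

Hölder's inequality gives $\mathbf E[\varphi^2S_1]^3\le\mathbf E[|\varphi|S_1]^2\,\mathbf E\varphi^4$. Therefore

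$$\mathbf E[|\varphi|S_1]\ge(\rho/2)^{3/2}3^{-d}\ge2e^{-w/8}.$$

The left side is the support function, at $\varphi$, of the compact convex set $\{u^{\le d}:|u|\le S_1\}$. So this set contains every polynomial of degree at most $d$ and norm at most $2e^{-w/8}$. In particular it contains $(G-F_1)^{\le d}$. For the corresponding $u$, the function $F_1+u$ satisfies (6), has the prescribed values on $Z$, and lies between $A^-$ and $A^+$ outside $Z$.

**Rounding.** The functions with these three properties form a nonempty polytope, cut out of a box by $D$ equations. At a vertex, at most $D$ values differ from 0 and 1. Round them down to 0, which keeps the function between $A^-$ and $A^+$ outside $Z$. Each equation of (6) now fails by an integer of absolute value at most $D$.

**Absorbing the error.** Treat the sets $T$ in order of increasing size. Correct the equation for $T$ by turning switches of type $T$ on or off. Each such change moves that equation by exactly 1 in the desired direction. It moves the equations for strict supersets of $T$ by at most 1, and leaves all others alone.

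By induction, at most $2^{d|T|}D$ changes are needed for $T$. This is clear for $T=\emptyset$. For other $T$, the error when its turn comes is at most

$$D+(2^{|T|}-1)\,2^{d(|T|-1)}D\le2^{d|T|}D\le M.$$

So the switches suffice. The final function is Boolean and monotone, and it satisfies (6). □

## 6 Monotone Juntas Using Correlation

### 6.1 The Lower Bound

We hide the variables of a masked function in blocks, as in Sherstov's pattern matrices [16]. We then compare the algorithm with a run that does not depend on the target, as in [7].

**Theorem 6.1.** *Let $m,\theta,k,d$ be as in Theorem 5.2, let $n\ge2k$, and put $\xi=3\lfloor n/k\rfloor^{-(d+1)/2}$. There is a distribution on pairs $(c,\mathcal P_p)$, where $c$ is a monotone $k$-junta of mean $m$ and all $p_i=1/2\pm O(k^{-2/3})$, such that the following hold for every $\nu>0$.*

*(a) Let an algorithm make $Q$ queries of accuracy $\tau$ to the fitness $\mathbf E_p[h(c-\theta)]$. For suitable valid answers, its output has fitness above $|m-\theta|+\nu$ with probability at most $\xi^2(Q/\tau^2+1/\nu^2)$.*

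*(b) If $\theta=0$, a sampling algorithm with $N$ examples outputs a hypothesis of correlation above $|m|+\nu$ with probability at most $N\xi/2+\xi^2/\nu^2$.*

*Proof.* Fix $k$ disjoint blocks of $\lfloor n/k\rfloor$ variables, and let $V$ consist of one uniformly random variable from each block. The target is $c(x)=f(x_V)$. The variables in $V$ have bias $1/2$, and all others have bias $(1+\delta)/2$. Let $\mathcal P_q$ give all $n$ variables the bias $(1+\delta)/2$.

With $L$ and $\gamma$ as in Section 5.1, put $u=(f-\theta)/L-\gamma$. For every hypothesis $h$,

$$\Delta_V(h):=\mathbf E_p[h(c-\theta)]-\gamma\,\mathbf E_q[h]=\mathbf E_q[h(x)u(x_V)].$$

Since $f$ is masked, $u$ is orthogonal under $\mathcal P_q$ to all polynomials of degree at most $d$. Also

$$\mathbf E_qu^2\le4\,\mathbf E_qL^{-2}=4(1-\delta^2)^{-k}\le9.$$

Decomposing $h$ under $\mathcal P_q$, Cauchy–Schwarz gives

$$\Delta_V(h)^2\le9\sum_{T\subseteq V,\ |T|>d}\mathbf E_qh_T^2.$$

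A fixed $T$ lies in $V$ with probability at most $\lfloor n/k\rfloor^{-|T|}$, and $\mathbf E_qh^2\le1$. So for every fixed $h$,

$$\mathbf E_V\,\Delta_V(h)^2\le\xi^2.\tag{8}$$

For (a), consider the reference run in which every query $h$ is answered by $\gamma\,\mathbf E_q[h]$. It is independent of $V$. In the real run, give the same answer whenever it is valid. By (8), the runs differ with probability at most $Q\xi^2/\tau^2$. Also by (8), the reference output has fitness above $|\gamma|+\nu$ with probability at most $\xi^2/\nu^2$.

For (b), let the reference run receive random signs of mean $\gamma\,\mathbf E_q[h]$. While the runs agree, the next real and reference signs can be coupled to differ with probability $|\Delta_V(h)|/2$. Apply (8) along the reference run, which is again independent of $V$. The runs differ with probability at most $N\xi/2$, and the output is treated as in (a). □

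**Corollary 6.2.** *Fix $0<\varepsilon<1/2$, and let $k$ be sufficiently large and at most $n/2$. Suppose an evolution algorithm using correlation reaches error at most $\varepsilon$ with probability at least $1/2$, for all monotone $k$-juntas and all product distributions. Then it uses $(n/k)^{\Omega(k^{1/3})}$ examples. The same bound holds for the cost of query algorithms.*

*Proof.* Error at most $\varepsilon$ means correlation at least $1-2\varepsilon$. Apply Theorem 6.1 with $\theta=0$, a dyadic $m>0$, and $\nu>0$ such that $m+\nu<1-2\varepsilon$. □

**Corollary 6.3** (Uniqueness of Covariance). *Let $k\to\infty$ and $k=O(\log n)$, and fix a rational linear fitness function. Consider the task of finding, with probability at least $1/2$, a hypothesis of error at most $\varepsilon$ for a monotone $k$-junta of variance at least $\varepsilon$, over an unknown product distribution. It has a query algorithm of cost $\mathrm{poly}(n,1/\varepsilon)$ if and only if the fitness function is covariance.*

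*Proof.* For covariance, use (1) and Theorem 4.2 with $\varepsilon^2$ in place of $\varepsilon$.

Otherwise, by continuity, there is a dyadic $m$ with $\theta=\vartheta(m)\ne m$. On the instances of Theorem 6.1 the target itself has fitness $1-\theta m$. A hypothesis of error at most $\varepsilon$ has fitness at least $1-\theta m-4\varepsilon$. Now

$$1-\theta m-|m-\theta|=\min\{(1-m)(1+\theta),\,(1+m)(1-\theta)\}>0.$$

Take constants $\varepsilon\le1-m^2$ and $\nu$ with $4\varepsilon+\nu$ below this number. By Theorem 6.1(a), the cost is $n^{\Omega(k^{1/3})}$. □

### 6.2 The Exponent Is Optimal

For correlation, a monotone function cannot be masked beyond order $O(k^{1/3})$ under any product distribution, unless it is almost surely constant. We prove a robust form of this. Let $r=\lceil5k^{1/3}\rceil$.

**Lemma 6.4** (No Deeper Masks). *Let $c$ be a monotone function of at most $k$ variables. Suppose that*

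$$\big|\mathbf E_p[c\varphi]-\mathbf E_p[c]\,\mathbf E_q[\varphi]\big|\le\zeta\max|\varphi|$$

*for all $\varphi$ of degree at most $2r$ in these variables. Then under $\mathcal P_p$ the less likely value of $c$ has probability at most $8\cdot9^k\zeta$.*

*Proof.* By complementing the inputs and the output, we may assume that $P=\Pr[c=1]\le1/2$. Let $A=(1+c)/2$ and $I=\sum_i\mathbf E_p(A-\mathbf E_iA)^2$.

**A lower bound on $I$.** Let $R=A^{\le r}$ under $\mathcal P_p$. Since $|A_T|\le2^{|T|}$, we have $|R|\le3^k$. Pointwise, $cR^2\ge A/2-(A-R)^2$. Since $\mathbf E_p[c]\le0$, the assumption gives $\mathbf E_p[cR^2]\le9^k\zeta$. By (3),

$$P/2\le I/r+9^k\zeta.\tag{9}$$

**An upper bound on $I$.** Let $\Delta=\sum_i|q_i-p_i|$. Taking $\varphi=x_i-p_i$, summing over $i$ and using (2), we get

$$2I\le(1-2P)\Delta+k\zeta.\tag{10}$$

Split the variables into at most $r$ groups of size at most $s=\lceil k/r\rceil$. As $s\le k^{2/3}$, we have $5\sqrt s\le r$. For a group $B$, let $\Delta_B$ be its share of $\Delta$, and put

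$$\varphi_B=\Big(\sqrt s+\sum_{i\in B}\pm(x_i-p_i)\Big)^2,$$

with the signs of $q_i-p_i$. Then $s\le\mathbf E_p\varphi_B\le5s/4$. Since $q_i(1-q_i)\ge p_i(1-p_i)-|q_i-p_i|$,

$$\mathbf E_q\varphi_B\ge\mathbf E_p\varphi_B+(2\sqrt s-1)\Delta_B\ge(1+4\Delta_B/r)\,\mathbf E_p\varphi_B.$$

Let $\varphi=\prod_B\varphi_B/\mathbf E_p\varphi_B$. It has degree at most $2r$, and $0\le\varphi\le\prod_B(1+|B|)^2\le4^k$. Moreover $\mathbf E_p\varphi=1$ and $\mathbf E_q\varphi\ge1+4\Delta/r$. The assumption now gives

$$(1-2P)(1+4\Delta/r)\le1+4^k\zeta.$$

Thus $(1-2P)\Delta\le(r/4)(2P+4^k\zeta)$. By (10), $I/r\le P/4+4^k\zeta$. With (9) this yields $P\le4(9^k+4^k)\zeta$. □

**Theorem 6.5.** *Over any unknown product distribution, a monotone $k$-junta can be learned to error $\varepsilon$ from $(k+1)2^k(n+1)^{2r}$ correlation queries of accuracy $\tau=\varepsilon/(33k\cdot54^k)$. Hence, for fixed $0<\varepsilon<1/2$ and sufficiently large $k=O(\log n)$, the optimal cost with correlation is $n^{\Theta(k^{1/3})}$.*

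*Proof.* Maintain a set $J$ of relevant variables, initially empty. For each assignment $y\in\{0,1\}^J$, and each $T$ disjoint from $J$ with $|T|\le2r$, obtain an estimate $\tilde m_y(T)$ of

$$m_y(T)=\mathbf E_p\big[c\cdot\mathbf 1[x_J=y]\cdot x^T\big].$$

Say that $i\notin J$ *passes* if for each $y$ there is a $q_i\in[0,1]$ with

$$|\tilde m_y(T\cup\{i\})-q_i\,\tilde m_y(T)|\le2\tau\qquad\text{whenever }i\notin T,\ |T|<2r.$$

An irrelevant variable passes with $q_i=p_i$. If some variable fails, add it to $J$ and repeat. After at most $k+1$ rounds all variables pass. Output the table whose entry at $y$ is the sign of $\tilde m_y(\emptyset)$.

Fix $y$ with probability $\pi_y>0$. For sets $T$ of relevant variables outside $J$ with $|T|\le2r$, induction gives

$$\Big|m_y(T)-m_y(\emptyset)\prod_{i\in T}q_i\Big|\le4|T|\tau\le4k\tau.$$

The absolute values of the coefficients of a multilinear $\varphi$ in at most $k$ variables sum to at most $3^k\max|\varphi|$. So Lemma 6.4 applies to the restriction of $c$ to $x_J=y$, with $\zeta=4k3^k\tau/\pi_y$. The minority label in this cell therefore has mass at most $32k\cdot27^k\tau$. A wrong sign adds at most $\tau$ to the error. Summing over at most $2^k$ cells bounds the error by $\varepsilon$. The last claim follows with Corollary 6.2. □

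## 7 Further Remarks

Very little uncertainty about the distribution is needed for the lower bound. All the hard distributions lie within total variation distance $O(|\delta|\sqrt k)=O(k^{-1/6})$ of the single known distribution $\mathcal P_q$.

On the hard instances, $\kappa_i=\gamma\delta$ for $i\in V$ and $\kappa_i=0$ otherwise. So $n$ covariance queries of accuracy $\Theta(k^{-2/3})$ identify the target. For $k=\lfloor n/2\rfloor$, the same instances have cost $2^{\Omega(n^{1/3})}$ with correlation. This larger gap concerns query cost only, since our masked functions are not known to have small circuits.

The advantage of covariance depends on monotonicity. Take a hard target $c$ for $\theta=0$, and multiply it by $2x_0-1$, where $x_0$ is a new unbiased variable. The product has mean zero. Its covariance with $h$ is the correlation of $c$ with $(h(1,\cdot)-h(0,\cdot))/2$. Theorem 6.1(a) therefore applies to covariance on this class.

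Three questions remain open. Are there monotone functions with polynomial-size circuits that are masked to order $k^{\Omega(1)}$? Can the swapping algorithm of Section 4 work with deterministic hypotheses? Does a similarly simple algorithm evolve, with covariance, the monotone DNF formulas with $2^{O(\sqrt{\log n})}$ terms that Servedio [15] learns over product distributions with biases bounded away from 0 and 1?

## References

[1] N. H. Bshouty and C. Tamon. On the Fourier spectrum of monotone functions. *J. ACM*, 43(4):747–770, 1996. (Background for Section 3.)

[2] D. Dachman-Soled, V. Feldman, L.-Y. Tan, A. Wan, and K. Wimmer. Approximate resilience, monotonicity, and the complexity of agnostic learning. In *SODA*, 2015. arXiv:1405.5268.

[3] D. I. Diochnos. On the evolution of monotone conjunctions: drilling for best approximations. In *ALT*, 2016.

[4] D. I. Diochnos and G. Turán. On evolvability: the swapping algorithm, product distributions, and covariance. In *SAGA*, 2009.

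[5] V. Feldman. Evolvability from learning algorithms. In *STOC*, pages 619–628, 2008.

[6] V. Feldman. Robustness of evolvability. In *COLT*, 2009.

[7] V. Feldman. Distribution-independent evolvability of linear threshold functions. In *COLT*, 2011. arXiv:1103.4904.

[8] V. Feldman, H. K. Lee, and R. A. Servedio. Lower bounds and hardness amplification for learning shallow monotone formulas. In *COLT*, 2011.

[9] M.-H. Foroughmand-Araabi and S. Goliaei. Non-evolvability of monotone DNF under the uniform distribution. arXiv:2611.39749, 2026.

[10] J. E. Graver and W. B. Jurkat. The module structure of integral designs. *J. Combin. Theory Ser. A*, 15:75–90, 1973.

[11] M. Kearns. Efficient noise-tolerant learning from statistical queries. *J. ACM*, 45(6):983–1006, 1998.

[12] P. Keevash. The existence of designs. arXiv:1401.3665, 2014.

[13] E. Mossel, R. O'Donnell, and R. A. Servedio. Learning functions of $k$ relevant variables. *J. Comput. Syst. Sci.*, 69(3):421–434, 2004.

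[14] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

[15] R. A. Servedio. On learning monotone DNF under product distributions. *Inf. Comput.*, 193(1):57–74, 2004.

[16] A. A. Sherstov. The pattern matrix method. *SIAM J. Comput.*, 40(6):1969–2000, 2011.

[17] M. Talagrand. How much are increasing sets positively correlated? *Combinatorica*, 16(2):243–258, 1996.

[18] L. G. Valiant. Evolvability. *J. ACM*, 56(1), 2009.
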